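# Stretched-Exponential Accuracy of Composite Bernstein Approximants for Regular Analytic Optimal Control Problems with State Constraints of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite Bernstein polynomials with free knots are studied for optimal control problems with nonlinear dynamics, mixed constraints, and nonconvex state constraints of arbitrary orders. The solution is assumed to be a regular extremal: its control is continuous, and the usual linear independence and strengthened Legendre conditions hold. Constraints may become active and inactive infinitely often. For smooth data, $K$ pieces of degree $N$ approximate the solution to order $K^{-N}$. For analytic data, $M$ control points give an error $O(\exp(-cM^\gamma))$ for some $c,\gamma>0$, and the solution is analytic outside a countable set. If the data are polynomial and the state constraints are inactive at the endpoints, a direct method that certifies the path constraints attains such rates for its dynamics residual and excess cost. For minimum-snap multi-vehicle planning with polynomial position constraints and strictly feasible endpoints, regularity is automatic for almost every choice of safety margins.

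## I. Introduction

The efficiency of a direct method depends on how many parameters are needed to represent the optimal trajectory. Pseudospectral methods need very few when the trajectory is analytic. Path constraints destroy analyticity at the junction times, where a constraint becomes active or inactive, and the usual remedy is to put a knot at each junction. Hager et al. [2] prove high-order convergence under control constraints when the solution is smooth on every mesh interval, and observe it numerically under state constraints. Trélat and Mortari [3] obtain geometric convergence for state-constrained trajectories made of finitely many analytic arcs.

However, there may be infinitely many junctions. Robbins [4] showed that this happens for state constraints of order three. A position constraint has order three in minimum-jerk planning and order four in minimum-snap planning. The theory of such constraints commonly takes finiteness of the junction set as a hypothesis [5]. Estimates that avoid this hypothesis, such as [6], are of low order. The regularization in [7] allows contacts to accumulate, but gives no rate in that case.

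Bernstein polynomials are attractive here because their coefficients certify constraints at all times [8]. MacLin, Cichella, Patterson, Acheson and Gregory [1] proposed composite Bernstein polynomials with the knots as decision variables. They prove an approximation rate $1/(K^2N)$ for $\mathcal C^2$ functions, establish consistency for solutions with $\mathcal C^2$ controls, and choose $K$ heuristically. This leaves open how many knots a constrained nonlinear problem needs.

This paper answers that question for regular extremals, with no hypothesis on the junctions. For smooth data, the approximation order is that of a smooth solution. For analytic data, the number of control points is polylogarithmic in the inverse accuracy. To my knowledge, neither result was known for nonlinear problems with higher-order state constraints.

The closest structural results concern analytic settings where junctions cannot accumulate: piecewise analytic and strongly regular systems, which arise from control constraints [9], [10], and geodesics around one obstacle [11]. Accumulation of finite rank was established in [12] for generic single-input time-optimal problems without state constraints. The proof below combines Noetherian chains of Lie derivatives, in the manner of Sussmann [9], with Widman's hole-filling device [13]. Lemma 2 adapts an argument of Hager [14].

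Section II states the problem and its hypotheses. Section III gives the approximation theorems, and Section IV applies them to a direct method. Section V constructs the knots. Section VI treats two examples, and Section VII concludes. The lemmas are proved in the appendices.

## II. Problem Statement

**Problem $P$.** Minimize
$$I=E(x(0),x(t_f),t_f)+\int_0^{t_f}F(x,u)\,dt$$
subject to
$$\dot x=f(x,u),\qquad e(x(0),x(t_f),t_f)=0,\qquad h(x(t),u(t))\le0 .$$

Here $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$, and $h$ has $n_h$ components. The *data* $f,F,h$ are of class $\mathcal C^\infty$, while $E$ and $e$ are arbitrary. Time-dependent data are included by making time a state. The optimal value is denoted by $I^*$.

Each $h_i$ has an order $q_i\ge0$. This means that the functions
$$h_i^{(0)}=h_i,\qquad h_i^{(k+1)}=\partial_xh_i^{(k)}\,f\quad(k<q_i)$$
do not depend on $u$ before the index $q_i$ is reached. The constraint is *mixed* if $q_i=0$, and is a *state constraint* otherwise.

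**Definition 1.** A feasible pair $(x,u)$ is a *regular extremal* if $u$ is continuous and there are multipliers as follows. They consist of a constant $p_0\ge0$, a right-continuous costate $p$ of bounded variation, and finite measures $\mu_i\ge0$ supported where $h_i=0$, with $d\mu_i=\lambda_i\,dt$ for mixed constraints. With
$$H=p_0F+p\cdot f+\sum_{q_i=0}\lambda_ih_i,$$
the following hold.

- **(R0)** On $(0,t_f)$, $-dp=\partial_xH\,dt+\sum_{q_i\ge1}\partial_xh_i\,d\mu_i$, and $\partial_uH=0$ almost everywhere.
- **(R1)** At every time, the vectors $\partial_uh_i^{(q_i)}$ of the active constraints are linearly independent.
- **(R2)** $\partial_u^2H\succeq\alpha\,\mathrm{Id}$ almost everywhere, for some $\alpha>0$.

These are the standard regularity conditions of the subject; compare [5], [14]. Strict complementarity, second-order sufficiency and uniqueness are not required.

## III. Composite Bernstein Approximation

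Given knots $0=t_0<\dots<t_K$, a composite Bernstein polynomial of degree $N$ has on $I_k=[t_{k-1},t_k]$ the form
$$x_M(t)=\sum_{j=0}^N\bar x^{[k]}_{j,N}\binom Nj\frac{(t-t_{k-1})^j(t_k-t)^{N-j}}{(t_k-t_{k-1})^N}.$$
It has $M+1=K(N+1)$ control points, and each piece lies in the convex hull of its control points.

On fixed knots, requiring nonnegative coefficients can limit the approximation order to two [15]. The following elementary fact removes this loss when knots may be added.

**Lemma 1.** Let $P$ be a polynomial of degree at most $n$ that is nonnegative on an interval. There is a set of at most $n$ points such that, on every subinterval whose interior avoids them, the Bernstein coefficients of $P$ of every degree $\ge n$ are nonnegative.

**Proof:** See Appendix I.

The two main results follow. Constants may depend on the problem and the extremal, but never on $\varepsilon$.

**Theorem 1.** Let $(x,u)$ be a regular extremal. For every $\varepsilon\in(0,\frac12)$ there are composite Bernstein polynomials $x_M,u_M$ on common knots such that $x_M$ is continuous, $x_M(0)=x(0)$, $x_M(t_f)=x(t_f)$, and
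$$\|x_M-x\|_\infty+\|\dot x_M-\dot x\|_\infty+\|u_M-u\|_\infty\le\varepsilon. \tag{1}$$
Their size can be chosen in either of the following ways.

1. The degree $N\ge1$ is prescribed, and $K\le C_N\,\varepsilon^{-1/N}$.
2. If the data are analytic, then $N\le C\log(1/\varepsilon)$ and $K\le C\log^d(1/\varepsilon)$ for some finite $d$.

Since $\dot x_M$ has degree $N-1$, the order $K^{-N}$ in part 1 cannot be improved even for $x(t)=e^t$.

**Theorem 2.** Let the data be analytic and $(x,u)$ a regular extremal. There is a closed countable set $\Sigma\subset[0,t_f]$ outside which $x,u,p$ are analytic and every $\mu_i$ has an analytic density. Moreover, removing the isolated points of $\Sigma$ finitely many times leaves the empty set.

In particular, the multipliers have no singular continuous part. The form of the maximum principle used in applications presupposes this property [16]. Both theorems are proved in Section V.

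## IV. Proposed Direct Method

Let the data be polynomials of degree at most $\nu\ge1$. Write $\mathcal B^{[k]}[P]$ for the Bernstein coefficients of degree $\nu N$ of a polynomial $P$ on $I_k$.

**Problem $P_M$.** Given $K$, $N$ and $\delta\ge0$, minimize over the knots and control points
$$I_M=E(x_M(0),x_M(t_K),t_K)+\int_0^{t_K}F(x_M,u_M)\,dt$$
subject to continuity of $x_M$, to $e(x_M(0),x_M(t_K),t_K)=0$, and to
$$-\delta\le\mathcal B^{[k]}[\dot x_M-f(x_M,u_M)]\le\delta,\qquad \mathcal B^{[k]}[h(x_M,u_M)]\le0\qquad(1\le k\le K). \tag{2}$$

This is a finite nonlinear program, whose infimum is denoted by $I_M^*$. Every feasible point satisfies $h(x_M,u_M)\le0$ at all times. The formulation in [1] evaluates the data at the control points. Here the coefficients of the compositions are used instead, as in [8], so that nonconvex constraints are also certified.

**Theorem 3.** Let the data be polynomial. Suppose that Problem $P$ has a minimizer that is a regular extremal, with all state constraints inactive at $0$ and $t_f$. For all small $\delta>0$, Problem $P_M$ is feasible and $I_M^*\le I^*+\delta$ in each of these cases:

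1. $N\ge1$ is fixed and $K\ge C_N\delta^{-1/N}$;
2. $N\ge C\log(1/\delta)$ and $K\ge C\log^{d+1}(1/\delta)$.

Thus $M$ control points suffice for $\delta=\exp(-cM^{1/(d+2)})$.

**Proof:** Write $s(t)=(x(t),u(t))$ for the minimizer.

**Step (1): an inward direction.** By (R1), the differentials in $(x,u)$ of the active constraints are independent; see Section V-A. Hence at each time there is a vector $\phi$ with $\nabla h_i\cdot\phi<0$ for all active $i$. The same vector works at nearby times. At $0$ and $t_f$ its $x$-component can be taken to be zero, since only mixed constraints are active there.

A piecewise linear partition of unity now gives a continuous piecewise linear $\phi(t)$ with these properties. By compactness, there is $b>0$ such that $\nabla h_i(s(t))\cdot\phi(t)\le-b$ whenever $h_i(s(t))\ge-b$. Taylor's formula then gives a constant $C_1$ such that, for small $\varepsilon$,
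$$\|\tilde s-s\|_\infty\le\varepsilon\quad\Longrightarrow\quad h(\tilde s+C_1\varepsilon\phi)\le0. \tag{3}$$

**Step (2): certification.** Take $\tilde s$ from Theorem 1 with $\varepsilon=\delta/C$, for $C$ large. Then $\tilde s+C_1\varepsilon\phi$ has the state endpoints of the minimizer and satisfies $h\le0$. Its dynamics residual and excess cost are at most $\delta$.

On each piece, apply Lemma 1 to the components of $-h$ and of $\delta\pm(\dot x_M-f)$. This adds at most $(n_h+2n_x)\nu N$ knots per piece and yields (2). By the same lemma, further subdivision and degree elevation preserve (2). ∎

**Remark 1.** For $\delta>0$, $I_M^*$ may lie below $I^*$. If perturbing the dynamics by $\delta$ lowers the optimal value by at most $C\delta$, then $|I_M^*-I^*|=O(\delta)$. In Section VI the dynamics are satisfied exactly, and no such condition is needed.

## V. Knotting Method

The idea is to cut time according to finitely many tests. If the outcome of the tests keeps changing on an interval, the extremal turns out to be very close to a single smooth arc in the middle of that interval.

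### A. Local coordinates

Fix $t_*\in[0,t_f]$ and an open interval $U\subset(0,t_f)$ having $t_*$ as an endpoint. Values at $t_*$ mean limits from $U$. The interval $U$ will be shortened finitely many times, independently of $\varepsilon$. By compactness, finitely many such intervals cover all but finitely many points of $[0,t_f]$, so it suffices to work on $U$.

Discard each constraint whose zeros in $U$ do not accumulate at $t_*$, since it is inactive on a shorter $U$. The others are active at $t_*$. For these, put
$$z_{i,k}=-h_i^{(k)}\quad(k<q_i),\qquad v_i=-h_i^{(q_i)} .$$
By (R1), linear functions of $u$, called *free* components, complete the $v_i$ to a vector $v$ with $\partial_uv$ invertible.

Regard $u$ as a state and $\dot u$ as the input. The outputs $-h_i$ and the free components then have the nonsingular decoupling matrix $\partial_uv$. In this situation, the outputs and their derivatives of order below the relative degrees have independent differentials [17, Lemma 5.1.1]. This argument applies to the active constraints at any time.

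The $z_{i,k}$ can therefore be completed by functions $\zeta$ to local coordinates for $x$. These coordinates are analytic if the data are. Conditions (R0) and (R2) are invariant under the change of state and control, because $p$ transforms as a covector and $\partial_uH=0$.

Write $z_i=z_{i,0}$ and $z_{i,q_i}=v_i$, so that $\dot z_{i,k}=z_{i,k+1}$. Let $f_\zeta$ be the right-hand side of the equation for $\zeta$, and put $\mathcal H=p_0F+p_\zeta\cdot f_\zeta$. Then $\dot p_\zeta=-\partial_\zeta\mathcal H$, and each state constraint satisfies
$$dp_{i,0}=d\mu_i-\partial_{z_{i,0}}\mathcal H\,dt,\qquad \dot p_{i,k}=-p_{i,k-1}-\partial_{z_{i,k}}\mathcal H\ \ (1\le k<q_i),\qquad \partial_{v_i}\mathcal H=-p_{i,q_i-1}. \tag{4}$$
Also $z_i\ge0$ and $z_i\,d\mu_i=0$. Each mixed constraint satisfies
$$\partial_{v_i}\mathcal H=\lambda_i\ge0,\qquad v_i\ge0,\qquad\lambda_iv_i=0. \tag{5}$$
Free components satisfy $\partial_{v_j}\mathcal H=0$. Since $x,u,p_\zeta$ are continuous, the $\lambda_i$ may be taken continuous, and $\partial_v^2\mathcal H$ is uniformly positive definite near the limit point.

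If $\lambda_i(t_*)>0$, then $v_i\equiv0$ on a shorter $U$, and this variable is deleted along with its constraint. For a state constraint, Rolle's theorem applies to the accumulating zeros. Every remaining constraint therefore satisfies
$$z_{i,k}(t_*)=0\quad(k\le q_i),\qquad \lambda_i(t_*)=0\ \text{ if }q_i=0. \tag{6}$$

**Lemma 2.** The function $v$ is Lipschitz on $U$. Hence so are $u$ and $\dot x$.

**Proof:** See Appendix II.

### B. Comparison arcs

Let $D$ be a set of remaining constraints. Consider the arcs on which the constraints in $D$ hold with equality and the others have zero multiplier. All objects in this subsection depend on $D$.

Let $Z$ collect the states $z_{i,k}$ with $i\in D$. Let $\xi$ collect $\zeta$, $p_\zeta$, and the states and costates $z_{i,k},p_{i,k}$ with $i\notin D$. Set
$$H^D(\xi,Z,v)=\mathcal H+\sum_{i\notin D}\sum_{k<q_i}p_{i,k}z_{i,k+1}.$$
By (6) and the implicit function theorem, the equations
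$$V_j=0\quad(j\in D),\qquad\partial_{v_j}H^D(\xi,0,V)=0\quad(j\notin D)$$
define a function $V(\xi)$ near $\xi(t_*)$. A bar will denote evaluation at $(\xi,0,V(\xi))$.

Let $X(\xi)$ be the right-hand side of Hamilton's equations for $\xi$, evaluated at that point. Write $X\varphi$ for the derivative of $\varphi$ along $X$. For a state constraint $i\in D$, define
$$P_{i,q_i-1}=-\overline{\partial_{v_i}H^D},\qquad P_{i,k-1}=-XP_{i,k}-\overline{\partial_{z_{i,k}}H^D},\qquad g_i=XP_{i,0}+\overline{\partial_{z_{i,0}}H^D}.$$
These are its costates and multiplier density on a comparison arc. For a mixed constraint, put $g_i=\overline{\partial_{v_i}H^D}$ if $i\in D$, and $g_i=V_i$ otherwise.

Along the actual extremal, define
$$w=v-V(\xi),\qquad\rho=|Z|+|w|,\qquad\pi_{i,k}=p_{i,k}-P_{i,k}(\xi),\qquad\Delta=\partial_vH^D-\overline{\partial_vH^D}.$$
Smoothness and strong convexity in $v$ give
$$|\Delta|\le C\rho,\qquad\rho^2\le C\,w\cdot\Delta+C'|Z|^2. \tag{7}$$

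The terms of $w\cdot\Delta$ follow from (4) and (5). For a state constraint in $D$,
$$w_i=z_i^{(q_i)},\qquad\Delta_i=-\pi_{i,q_i-1}. \tag{8}$$
For a mixed constraint in $D$, $w_i\ge0$ and $w_i\Delta_i=-g_iw_i$. For one outside $D$, $\Delta_i\ge0$ and $w_i\Delta_i=-g_i\Delta_i$. In both cases,
$$w_i\Delta_i\le C\rho\max(-g_i,0). \tag{9}$$
All other components of $\Delta$ vanish.

Finally, on any interval where the state constraints outside $D$ are inactive,
$$\dot\xi=X(\xi)+O(\rho),\qquad d\pi_{i,0}=d\mu_i-g_i\,dt+O(\rho)\,dt,\qquad\dot\pi_{i,k}=-\pi_{i,k-1}+O(\rho). \tag{10}$$

### C. The tests

An integer $n\ge1$ is fixed as follows.

- *Analytic case.* The ring of analytic germs is Noetherian. Hence $n$ can be chosen so that, for every $D$ and $i$, $X^ng_i=\sum_{k<n}a_kX^kg_i$ near $\xi(t_*)$, with bounded coefficients $a_k$.
- *Smooth case.* The integer $n$ is arbitrary, and only intervals of length at most $\varepsilon^{1/n}$ are considered.

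Let $\eta\in(0,1)$ be a small constant. A nonempty open interval $J\subset U$ may pass or fail each of the following tests. The functions in (T2) and (T3) range over all choices of $D$ and $i$.

- **(T1)** For a state constraint $i$: $z_i>0$ on $J$.
- **(T2)** For $\varphi=(X^kg_i)(\xi(t))$ with $k<n$, or $\varphi=\pi_{i,k}$: either $\varphi>0$ on $J$ or $\varphi<0$ on $J$.
- **(T3)** For $\varphi=\pi_{i,q_i-1}$: $\sup_J\varphi-\inf_J\varphi\le\eta\inf_J|\varphi|$.

Let $r$ be the number of tests. Passing a test is inherited by subintervals and preserved under increasing unions. An open subinterval of $J$ is *undecided* if it fails every test that $J$ fails.

A set $D(J)$ is attached to each $J$. Its state constraints are those for which $J$ fails (T1). This choice determines $\xi$ and $H^D$, and makes (10) valid on $J$.

To select the mixed constraints, fix any $t\in J$. Minimize $H^D(\xi(t),0,v)$ over a fixed small ball about $v(t_*)$, subject to $v_i=0$ for the chosen state constraints and $v_i\ge0$ for the mixed ones. By (6) and strong convexity, the minimizer is close to the center when $U$ is short. Include in $D(J)$ the mixed constraints that vanish there. The minimizer is then $V(\xi(t))$, and its optimality conditions give
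$$g_i(\xi(t))\ge0\quad\text{for every mixed constraint, at this time }t\in J. \tag{11}$$

**Lemma 3.** Let $\eta$, and then $|U|$, be sufficiently small. There is a constant $C$ such that the following holds for all $\varepsilon\in(0,\frac12)$ and all $J$ as above, with $D=D(J)$. If an interval $S\subset J$ has at least
$$\Lambda=\lceil C\log^2(1/\varepsilon)\rceil$$
disjoint undecided subintervals of $J$ on each side, then $\int_S\rho^2\,dt\le C\varepsilon$.

**Proof:** See Appendix III.

### D. Proof of Theorem 1

**Step (1): placing the knots.** Call an interval *quiet* if, for some $D$, the state constraints outside $D$ are inactive on it and the integral of $\rho^2$ over it is at most $C\varepsilon$.

Let $J=(a,b)$. Let $m(t)$ be the supremum of the number of disjoint undecided intervals in $(a,t)$. Put
$$a_0=a,\qquad a_k=\sup\{t\in[a,b]:m(t)<k\}\quad(1\le k\le\Lambda).$$
If $a_{k-1}<s<t<a_k$, then $(s,t)$ is not undecided, for otherwise $m(t)\ge m(s)+1\ge k$. There are finitely many tests, and each is preserved under increasing unions. Hence each nonempty $(a_{k-1},a_k)$ passes a test that $J$ fails.

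Define $b_k$ symmetrically from the right. The remaining interval $(a_\Lambda,b_\Lambda)$ is empty or, by Lemma 3, quiet. Thus $J$ splits into at most one quiet interval and at most $2\Lambda$ intervals that pass more tests than $J$.

Repeat the construction on the latter intervals. An interval that passes every test is quiet, since all its subintervals are undecided. The process therefore ends with at most $(2\Lambda+1)^{r+1}$ quiet intervals.

Now apply this with $\varepsilon^4$ in place of $\varepsilon$, and put $d=2r+2$. In the analytic case, start from $J=U$, obtaining $O(\log^d(1/\varepsilon))$ pieces. In the smooth case, take $n=8N$ and first cut $U$ into intervals of length at most $\varepsilon^{4/n}$. The number of pieces is then
$$O\big(\varepsilon^{-1/(2N)}\log^d(1/\varepsilon)\big)=O(\varepsilon^{-1/N}).$$

**Step (2): approximation on a piece.** If a piece is shorter than $\varepsilon$, Lemma 2 shows that $(\dot x,u)$ is within $C\varepsilon$ of a constant on it.

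On a longer piece, $\rho$ is Lipschitz and $\int\rho^2\le C\varepsilon^4$. Each subinterval of length $\varepsilon$ contains a point where $\rho\le C\varepsilon^{3/2}$, so $\rho\le C\varepsilon$ throughout. By (10) and Grönwall's inequality, $\xi$ is within $C\varepsilon$ of an integral curve $\tilde\xi$ of $X$. Hence $(\dot x,u)$ is within $C\varepsilon$ of the value of $(f,u)$ at $(\tilde\xi,0,V(\tilde\xi))$.

This comparison function has derivatives of each order bounded uniformly over the pieces. For part 1, subdivide into lengths at most $\varepsilon^{1/N}$ and take Taylor polynomials of degree $N-1$. This adds $O(\varepsilon^{-1/N})$ knots.

For analytic data and short $U$, the comparison function is holomorphic and uniformly bounded on the disc of radius $2|U|$ about the midpoint of the piece. Its Taylor polynomial of degree $O(\log(1/\varepsilon))$ then has error $O(\varepsilon)$.

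**Step (3): endpoints.** Add a constant of size $O(\varepsilon)$ to the approximation of $\dot x$, so that its integral equals $x(t_f)-x(0)$. Integrate from $x(0)$ to obtain $x_M$. Replacing $\varepsilon$ by $\varepsilon/C$ gives (1). ∎

### E. Proof of Theorem 2

Let $\Sigma$ consist of the times that have no neighborhood in $(0,t_f)$ on which the stated analyticity holds. Put $\Sigma^{(0)}=\Sigma$, and let $\Sigma^{(k+1)}$ be the set of accumulation points of $\Sigma^{(k)}$.

Suppose an open interval $S\subset J$ has arbitrarily many disjoint undecided intervals on each side. Lemma 3 gives $\rho=0$ on $S$. By (7), (8) and (10), $\xi$ is then an integral curve of $X$, $v=V(\xi)$, all $\pi_{i,k}$ vanish, and $d\mu_i=g_i\,dt$ for the state constraints in $D$. Together with (5), this gives $S\cap\Sigma=\emptyset$.

The claim to be proved is that $\Sigma^{(2j)}\cap J=\emptyset$ whenever $J$ fails at most $j$ tests. For $j=0$, every subinterval is undecided, and the preceding paragraph applies.

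Let $j\ge1$. By induction, every open subinterval of $J$ that meets $\Sigma^{(2j-2)}$ is undecided. Suppose that $\Sigma^{(2j-1)}\cap J$ contains three points $s_1<s_2<s_3$. There are arbitrarily many disjoint undecided intervals near $s_1$ and near $s_3$. Hence $s_2\notin\Sigma$, a contradiction. So $\Sigma^{(2j-1)}\cap J$ has at most two points, which proves the claim.

Taking $J=U$ for each interval of the finite cover shows that some $\Sigma^{(k)}$ is finite. Then $\Sigma^{(k+1)}$ is empty, and $\Sigma$ is countable. ∎

## VI. Examples

### Multi-vehicle Motion Planning Problem

Let $y$ stack the positions of several vehicles. Fix $t_f$ and an integer $\kappa\ge2$, where $\kappa=4$ corresponds to minimum snap. The problem is to minimize
$$\tfrac12\int_0^{t_f}|y^{(\kappa)}|^2dt\qquad\text{subject to}\qquad h_i(y(t))+c_i\le0,$$
with $y,\dots,y^{(\kappa-1)}$ prescribed at both ends. The $h_i$ are polynomials. For example, $h_i=-|y_a-y_b|^2$ keeps vehicles $a$ and $b$ at distance at least $\sqrt{c_i}$.

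**Theorem 4.** For almost every vector of margins $(c_i)$, the following holds. If the problem is feasible and the end positions satisfy the constraints strictly, then minimizers exist and each is a regular extremal. Moreover, there are $C,c,\gamma>0$ such that, for all large $M$ and suitable $K,N$ with $K(N+1)\le M+1$, Problem $P_M$ with $\delta=0$ satisfies
$$0\le I_M^*-I^*\le C\exp(-cM^\gamma).$$

**Proof:** By Sard's theorem, for almost every $(c_i)$ and every index set $A$, the point $(-c_i)_{i\in A}$ is a regular value of $(h_i)_{i\in A}$. The active gradients are then independent at every position. Since $q_i=\kappa$ and $\partial_uh_i^{(\kappa)}=\nabla h_i$, condition (R1) holds.

A minimizer $y$ exists by weak compactness in $H^\kappa$. Construct a continuous inward direction as in Theorem 3, approximate it by a polynomial, and multiply it by $(t(t_f-t))^\kappa$. The result $\phi$ preserves the boundary conditions and satisfies $\nabla h_i\cdot\phi<0$ at every contact.

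A small multiple of $\phi$ makes the linearized constraints strictly feasible. The Kuhn–Tucker theorem [18, §9.4] therefore gives measures $\mu_i\ge0$, supported on the contact sets, with
$$(-1)^\kappa y^{(2\kappa)}=-\sum_i\nabla h_i(y)\,\mu_i .$$
Thus $y^{(2\kappa-1)}$ has bounded variation, and $u=y^{(\kappa)}$ is continuous. Taking $(-1)^{\kappa-k}y^{(2\kappa-1-k)}$ as the costate of $y^{(k)}$ gives (R0). Condition (R2) holds because $\partial_u^2H=\mathrm{Id}$.

Take $u_M$ from part 2 of Theorem 1 and integrate it $\kappa$ times from the initial data. Restore the terminal data with a Hermite polynomial of size $O(\varepsilon)$. Then add $C\varepsilon\phi$, as in (3). The resulting trajectory is exactly feasible and costs at most $I^*+C\varepsilon$. Lemma 1 makes it feasible for $P_M$ with $O(\log^{d+2}(1/\varepsilon))$ control points, which gives the upper bound.

The lower bound holds because, for $\delta=0$, every feasible point of $P_M$ is feasible for $P$. ∎

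### Degenerate Example

Analyticity alone does not suffice. For complex-valued $x$ and $u$, minimize
$$\int_0^1|t^2u-(3t+\mathrm i)x|^2dt,\qquad\dot x=u,\quad x(0)=0,\quad x(1)=e^{-\mathrm i}.$$
The unique minimizer is $x=t^3e^{-\mathrm i/t}$. Its control is continuous, and (R2) degenerates only at $t=0$.

At $t=1/(j\pi)$, the real part of $x$ equals $(-1)^j(j\pi)^{-3}$. For small $\varepsilon$, the real part of any approximation satisfying (1) therefore changes sign at least $c\varepsilon^{-1/3}$ times. This forces $K(N+1)\ge c\varepsilon^{-1/3}$.

## VII. Conclusion

For regular extremals, infinitely many junctions do not reduce the order of free-knot composite Bernstein approximation. With analytic data, the number of control points is polylogarithmic in the inverse accuracy. The results concern the best placement of the knots and the infimum of the nonlinear program. They do not show that a particular solver finds that placement, and the exponent $d$ has not been optimized.

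## Appendix I: Proof of Lemma 1

Assume $P\not\equiv0$, and take the real parts of its roots as the points. Let $[a,b]$ be a subinterval whose interior avoids them.

Each real linear factor has constant sign on $[a,b]$, so its two Bernstein coefficients are nonnegative after a change of sign if necessary. A factor $(t-s)^2+\tau^2$ has coefficients
$$(a-s)^2+\tau^2,\qquad(a-s)(b-s)+\tau^2,\qquad(b-s)^2+\tau^2,$$
which are nonnegative because $s\notin(a,b)$. The remaining constant factor is positive because $P\ge0$. Products and degree elevation preserve nonnegative coefficients. ∎

## Appendix II: Proof of Lemma 2

Let $s<t$ lie in $U$. Suppose that each first-order constraint is either inactive on $[s,t]$ or active at both $s$ and $t$. Write $[\varphi]=\varphi(t)-\varphi(s)$. Then every component satisfies
$$[v_j]\,[\partial_{v_j}\mathcal H]\le C(t-s)\,|[v_j]|,$$
for the following reasons.

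- For free components the left side is zero. For mixed constraints it is nonpositive by (5).
- For state constraints of order at least two, and for inactive first-order constraints, $p_{j,q_j-1}$ is Lipschitz on $[s,t]$ by (4).
- For a first-order constraint active at both times, $v_j=\dot z_j$ vanishes at both.

Since $x$ and $p_\zeta$ are Lipschitz, strong convexity gives $|[v]|\le C_0(t-s)$ for such pairs.

Now use induction on the number of first-order constraints that are active somewhere in an open interval $J$. If there are none, $v$ is $C_0$-Lipschitz on $J$. Otherwise, let $Y\subset J$ be the relatively closed set where all of them are active.

The estimate holds for pairs in $Y$. By induction it holds locally on $J\setminus Y$, and hence, by continuity, on the closure of each component. For arbitrary $s<t$, split $[s,t]$ at its first and last points in $Y$, if there are any. ∎

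## Appendix III: Proof of Lemma 3

Assume $|U|\le1$. The constants $C$ below do not depend on $\varepsilon$, $J$ or $\eta$, and remain valid when $U$ is shortened. Put $\mathcal E(S)=\int_S\rho^2\,dt$, which is bounded. Set
$$q=\max(1,\max_iq_i),\qquad L'=\lceil C'\eta^{-1}\log(1/\varepsilon)\rceil,\qquad L=n+2q+L',$$
with $C'$ large.

It suffices to find a constant $\theta<1$ with the following property. If $S\subset R\subset J$ are intervals and each side of $R\setminus S$ contains $L$ disjoint undecided intervals, then
$$\mathcal E(S)\le\theta\,\mathcal E(R)+\varepsilon. \tag{12}$$
Indeed, applying (12) to $O(\log(1/\varepsilon))$ nested intervals proves the lemma.

Fix these $L$ undecided intervals on each side. To *trim* is to remove the outermost remaining one on each side, along with everything beyond it. Let $R'$ be the result of trimming $R$ exactly $n+q+L'$ times. Write
$$\ell=|R|,\qquad\mathcal E=\mathcal E(R),\qquad\beta=\varepsilon+\int_R\rho\,dt\le\varepsilon+(\ell\mathcal E)^{1/2}.$$

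**Step (1): propagation of signs.** Call a function *almost monotone* if it is uniformly within $C\beta$ of a monotone function.

Suppose that a function $\varphi$ from (T2) is almost monotone, say almost nondecreasing, and that $J$ fails its test. Choose $s$ in the leftmost remaining undecided interval with $\varphi(s)\ge0$. Choose $s'$ in the rightmost one with $\varphi(s')\le0$. For $s<t<s'$,
$$-C\beta\le\varphi(s)-C\beta\le\varphi(t)\le\varphi(s')+C\beta\le C\beta .$$
This proves the following rule.

> If a function $\varphi$ from (T2) is almost monotone, then either it has a strict sign on $J$, or it is $O(\beta)$ after one trimming. In both cases, any function with derivative $\pm\varphi+O(\rho)$ is almost monotone on the trimmed interval.

Put $G_k=(X^kg_i)(\xi(t))$. By (10), $\dot G_k=G_{k+1}+O(\rho)$. If some $G_k$ with $k<n$ has a strict sign on $J$, apply the rule successively to $G_{k-1},\dots,G_0$.

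Otherwise, every $G_k$ with $k<n$ vanishes somewhere in $R$, so
$$\sup_R|G_k|\le\ell\sup_R|G_{k+1}|+C\beta\qquad(k<n).$$
In the analytic case, sum these inequalities and use $|G_n|\le C\sum_{k<n}|G_k|$. For short $U$, this gives $|G_0|\le C\beta$. In the smooth case, iteration gives $|G_0|\le C\beta+C\ell^n$, which is $O(\beta)$ because $\ell^n\le\varepsilon$.

Thus, after $n$ trimmings,
$$\text{either } g_i\ge-C\beta,\qquad\text{or } g_i<0\text{ on all of }J. \tag{13}$$
For mixed constraints, (11) excludes the second alternative. For them, (9) yields
$$\int_Sw_i\Delta_i\,dt\le C\beta\int_R\rho\,dt\le C\ell\mathcal E+C\varepsilon. \tag{14}$$

**Step (2): a cutoff.** Let $T_1,T_2$ be the two components of $R'\setminus S$. Choose a smooth $\chi$ with $0\le\chi\le1$ that is supported in $R'$, equals $1$ on $S$, and satisfies $|\chi^{(k)}|\le C|T_j|^{-k}$ on $T_j$ for $k\le q$.

Let $i\in D$ be a state constraint. Then $z_i$ vanishes somewhere in each undecided interval, and each $T_j$ contains $q$ of these. By Rolle's theorem, every $z_{i,k}$ with $k<q_i$ has a zero in each $T_j$. Hence, for $T=T_1,T_2,R$,
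$$\|z_{i,k}\|_{L^2(T)}\le|T|^{q_i-k}\,\mathcal E(T)^{1/2}.$$
Put $y_i=\chi z_i\ge0$. The Leibniz rule gives the first bound below, and Poincaré's inequality gives the others:
$$\|y_i^{(q_i)}\|^2_{L^2(T_j)}\le C\mathcal E(T_j),\qquad\|y_i^{(k)}\|_{L^2(R)}\le C\ell^{q_i-k}\mathcal E^{1/2}\ \ (k\le q_i),\qquad\|Z\|^2_{L^2(R)}\le C\ell^2\mathcal E. \tag{15}$$

**Step (3): the state constraints.** For each state constraint in $D$, the claim is that
$$Y_i:=\int_Ry_i^{(q_i)}\Delta_i\,dt\le C(\eta+\ell/\eta)\,\mathcal E+C\varepsilon(1+\ell^{1/2}/\eta). \tag{16}$$

*First alternative in (13).* Integrate the differential of the compactly supported function $\sum_{k<q_i}\pi_{i,k}y_i^{(k)}$. The sum telescopes by (10). With (8), this gives
$$Y_i=\int y_i\,d\mu_i-\int g_iy_i\,dt+O\Big(\sum_{k<q_i}\int\rho\,|y_i^{(k)}|\,dt\Big).$$
The first integral vanishes by complementarity. Since $y_i\ge0$, the second term is at most $C\beta\|y_i\|_{L^1}$. By (15), $Y_i\le C\ell\mathcal E+C\varepsilon$.

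*Second alternative in (13).* Now $d\mu_i-g_i\,dt\ge0$, so $\pi_{i,0}$ is almost monotone by (10). By the rule of Step (1), the function
$$\varphi=\pi_{i,q_i-1}=-\Delta_i$$
is almost monotone after $n+q$ trimmings in total.

Suppose that $J$ passes (T3) for $\varphi$. Then $\varphi$ differs from a constant by at most $\eta|\varphi|\le C\eta\rho$. Since $\int y_i^{(q_i)}dt=0$, it follows that $|Y_i|\le C\eta\mathcal E$.

Suppose instead that $J$ fails (T3) for $\varphi$. Write $|\varphi-\psi|\le C_2\beta$, where $\psi$ is monotone, $|\psi|\le C$ and $C_2\ge1$. Assume that $|\psi(t)|\ge6C_2\beta/\eta$ at some $t\in R'$. On one side of $t$, $\psi$ keeps its sign and $|\psi|$ does not decrease as one moves away from $t$. Every undecided interval $T$ on that side fails (T3), so
$$\sup_T|\psi|-\inf_T|\psi|\ge\eta\inf_T|\psi|-3C_2\beta\ge\tfrac\eta2\inf_T|\psi| .$$
At least $L'$ such intervals are available. Therefore $\sup|\psi|\ge(1+\eta/2)^{L'}\varepsilon$, which is impossible when $C'$ is large.

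Hence $|\varphi|\le C\beta/\eta$ on $R'$. By (15),
$$|Y_i|\le C\eta^{-1}\beta(\ell\mathcal E)^{1/2}\le C\eta^{-1}\big(\ell\mathcal E+\ell^{1/2}\varepsilon\big).$$
This completes the proof of (16).

**Step (4): filling the hole.** On $S$, $y_i^{(q_i)}=w_i$. Thus (7) and (15) give
$$\int_Sw_i\Delta_i\,dt\le Y_i+C\big(\mathcal E-\mathcal E(S)\big).$$
Shorten $U$ so that $\ell\le\eta^2$. Integrating (7) over $S$ and using (14)–(16) yields
$$\mathcal E(S)\le C_3\big(\mathcal E-\mathcal E(S)\big)+C_3\eta\,\mathcal E+C_3\varepsilon,$$
with $C_3\ge1$ independent of $\eta$. Take $\eta=1/(2C_3)$. Rearranging gives (12) with $\theta=(C_3+\frac12)/(C_3+1)<1$. ∎
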